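# The Exact Limit of Subscription Convergence in an Integrated Spectrum and Information Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the integrated spectrum and information market of Luo, Gao, and Huang, users with uniformly distributed types update their subscriptions by simultaneous best responses. A leased channel has quality $L$, a shared channel has a convex non-increasing quality $f$, and the database's information adds a concave non-decreasing value $g$. Those authors give a sufficient condition for convergence and observe convergence outside it. We determine how far their guarantee extends: every trajectory converges at every price pair if and only if $(L-f(u)-g(u))/u$ is strictly decreasing on $(0,1]$. The proof approximates the subscription map by orientation-reversing homeomorphisms and does not need a unique equilibrium. We then give two constructions. The first shows that the constant in the original condition cannot be increased. The second is a market, arbitrarily close to one satisfying our criterion, in which the market share game has a unique equilibrium for every revenue sharing percentage below one. At the resulting prices the subscription equilibrium is also unique, yet almost every trajectory oscillates forever, and the dynamics is chaotic in the sense of Li and Yorke.

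## I. Introduction

### A. Background

A TV white space database can earn revenue in two ways. It can broker leases of licensed channels, and it can sell information about the quality of unlicensed channels. Luo, Gao, and Huang [1] combine both in a three-stage model. The database and a licensee bargain over a commission in Stage I and compete in Stage II. Users choose their services in Stage III.

Two externalities act on the users at once. Unlicensed channels become worse as more users share them, while the database's information becomes better as more users buy it. Each round of choices therefore changes the best choices in the next round. The profits in Stages I and II are computed on the premise that this process settles.

Proposition 1 of [1] asserts convergence when an index $\rho$, which measures the steepness of the information value, is at most one. This condition is restrictive. For example, at nonzero prices it fails for every increasing power-law information value with exponent below one. Simulations in [1] converge even when it fails, and the conference version [2, Sec. III-B] states that the market always converges. This leaves the question of exactly which markets converge, and of what happens in the others.

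### B. Contributions

We answer this question within the model of [1], which has uniform user types and simultaneous updates.

- *Exact Convergence Condition:* All trajectories converge at all prices if and only if $(L-f(u)-g(u))/u$ is strictly decreasing (Theorems 1 and 2). Thus a function of one variable decides the behavior of a two-dimensional system. In particular, neither externality can prevent convergence on its own.
- *Optimality of the Known Constant:* The convergence claim of [1] follows from Theorem 1. The bound $\rho\le1$ cannot be replaced by $\rho\le\rho_0$ for any $\rho_0>1$, even among markets with a unique equilibrium (Theorem 3).
- *Chaos at Equilibrium Prices:* We construct a market in which the prices from the Stage II market share game produce permanent oscillation from almost every initial state, together with Li–Yorke chaos. This holds for every revenue sharing percentage below one (Theorem 4).

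Section II discusses earlier work and Section III states the model. Section IV gives the convergence condition, Sections V and VI give the constructions, and Section VII concludes. The Appendix contains the remaining proofs.

## II. Related Work

The closest results are the sufficient conditions in [1], [2], and their analogue for a pure information market in [3]. Ren *et al.* in [4] gave conditions of a similar form for a duopoly with congestion only, and noted that strong congestion can cause oscillation. Their dynamics is driven by a single market share. None of these conditions is necessary.

It is known that opposing externalities can destabilize adoption. Granovetter and Soong in [5] obtained chaos from bandwagon and reverse bandwagon effects. Afrasiabi and Guérin in [6] studied the adoption of one network service with both kinds of externality, and Dodds *et al.* in [7] found chaos in a contagion model. Our contribution is the exact boundary for the three-service market of [1], together with a failure at prices that the sellers choose.

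For interval maps, Coppel in [8] proved that the absence of period-two orbits forces convergence. This is false in the plane, as a rotation shows. Bonino in [9] proved a substitute for orientation-reversing homeomorphisms, which is our main external tool. It does not apply directly, because the subscription map need not be injective. We restore injectivity by adding logarithmic barriers to an objective of Eisenberg–Gale type [10]. We also use a standard orbit-closing perturbation, as in Franks [11].

## III. System Model

### A. Services and Network Externalities

Let $x$, $y$, and $b$ be the market shares of the leasing, advanced, and basic services. These are $\eta_L,\eta_A,\eta_B$ in [1]. Let $u=1-x=y+b$ be the load on the unlicensed channels. A *state* is a point $z=(u,y)$ of
$$\Omega=\{(u,y):0\le y\le u\le1\}.$$

The three services have qualities $L$, $f(u)+g(y)$, and $f(u)$, and prices $\pi_L\ge0$, $\pi_A\ge0$, and $0$. A user of type $\theta$ receives $\theta$ times the quality, minus the price. Types are uniform on $[0,1]$. We keep the assumptions of [1] throughout, except that we allow infinite slopes at zero.

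**Assumption 1.** The functions $f$ and $g$ are non-negative, continuous on $[0,1]$, and continuously differentiable on $(0,1]$. The function $f$ is non-increasing and convex, and $g$ is non-decreasing and concave.

**Assumption 2.** $L>f(u)+g(y)>f(u)$ on $\Omega$.

Write
$$Q(u)=L-f(u),\qquad E(u,y)=Q(u)-g(y),\qquad D(u)=E(u,u),\qquad \Delta=\pi_L-\pi_A .$$
Then $Q$ is non-decreasing and concave. Assumption 2 says that $g$ and $D$ are positive on $[0,1]$.

### B. Market Dynamics

The types that are indifferent between two services are
$$\theta_{LA}=\frac{\Delta}{E(u,y)},\qquad \theta_{AB}=\frac{\pi_A}{g(y)},\qquad \theta_{LB}=\frac{\pi_L}{Q(u)} .$$
Since $Q=E+g$, the threshold $\theta_{LB}$ is a convex combination of the other two. The simultaneous best response of [1, Lemma 1] can therefore be written as $T(u,y)=(u',y')$, where
$$u'=\min\{1,\max\{\theta_{LA},\theta_{LB}\}\},\qquad y'=(u'-\theta_{AB})^+ . \tag{1}$$
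If $y'>0$, then $\theta_{LA}>\theta_{AB}$ and $u'=\min\{1,\theta_{LA}\}$.

A *trajectory* is a sequence $z_{t+1}=T(z_t)$, $t\ge0$. A *market equilibrium* is a fixed point of $T$. A *2-cycle* is a pair of distinct points that a map exchanges. The condition in [1, Proposition 1] is $\rho\le1$, where
$$\rho=\kappa\sup_{(u,y)\in\Omega,\ y>0}g'(y)\Big(\frac1{g(y)}+\frac1{E(u,y)}\Big),\qquad \kappa=\max_\Omega\max\{\theta_{LA},\theta_{AB}\}. \tag{2}$$

### C. Competition and Commission

Stage II is solved in [1] through a *market share competition game* (MSCG), and we use the same solution concept. The licensee chooses $x\ge0$ and the database chooses $y\ge0$, subject to $x+y\le1$. The prices are then
$$\pi_L=uQ(u)-yg(y),\qquad \pi_A=b\,g(y). \tag{3}$$
With revenue sharing percentage $\delta$ and unit costs $c_L,c_A$, the licensee earns $(1-\delta)(\pi_L-c_L)x$. The database earns $(\pi_A-c_A)y+\delta(\pi_L-c_L)x$. Stage I selects $\delta$ by Nash bargaining.

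## IV. Stage III – Exact Condition for Convergence

We first give a sufficient condition at fixed prices. The choice $\bar u=1$ is always allowed in it.

**Theorem 1 (Convergence).** *Fix the prices, and let $\bar u\in(0,1]$ satisfy $u'\le\bar u$ at every state. If $D(u)/u$ is strictly decreasing on $(0,\bar u]$, then every trajectory converges to a market equilibrium.*

*Proof Sketch.* We approximate $T$ uniformly by orientation-reversing embeddings of a disk. The hypothesis excludes 2-cycles both for $T$ and for these embeddings. Bonino's theorem then forces every cluster point of a trajectory to be an equilibrium. A local estimate excludes endless drift along a continuum of equilibria. The full proof is in Appendix A. ∎

Over all prices, the condition is also necessary.

**Theorem 2 (Exact Condition).** *The following are equivalent.*

*(a) At every price pair, every trajectory converges to a market equilibrium.*

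*(b) At no price pair does $T$ have a 2-cycle.*

*(c) The function $\big(L-f(u)-g(u)\big)/u$ is strictly decreasing on $(0,1]$.*

*If this function is not even non-increasing, then some prices $\pi_L>\pi_A>0$ give a 2-cycle on which all three services have positive shares.*

The proof is in Appendix B. The quantity $D(u)$ is the quality advantage of leasing when all unlicensed users buy information. Condition (c) says that this advantage grows less than proportionally with the load. It places no bound on the slope of $g$. When it holds and the equilibrium is unique, that equilibrium attracts every trajectory.

**Corollary 1 (Convergent Markets).** *Every trajectory converges in each of the following cases.*

*(a) $L>f(0)+g(1)$, at any prices. This holds whenever $f$ or $g$ is constant.*

*(b) $f(u)=a_1-d_1u^{e_1}$ and $g(y)=a_2+d_2y^{e_2}$, with $d_1,d_2\ge0$ and $0<e_1\le e_2\le1$, at any prices.*

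*(c) $\rho\le1$.*

The proof is in Appendix C. The simulations of [1] use the family in (b) with $e_1=e_2$. Hence (b) explains the convergence observed there, for all parameters that satisfy the assumptions.

Part (c) also fills a gap. The argument in [1] compares only ordered pairs of states and obtains $\rho$ as a contraction constant. That estimate cannot hold in general, since $\rho=0$ for constant $g$ although $T$ need not be constant.

## V. Stage III – Market Dynamics Beyond the Condition

Without condition (c) of Theorem 2, the market can reproduce arbitrary smooth one-dimensional dynamics.

**Proposition 1 (Universality).** *For every $C^2$ map $\varphi:[0,1]\to(0,1]$, there is a market in which $T(u,u)=(\varphi(u),\varphi(u))$ at the prices $\pi_L=1$, $\pi_A=0$.*

*Proof.* Take $g(y)=1+M(3y-y^2)$, $Q=g+1/\varphi$, $L=Q(1)$, and $f=L-Q$. For large $M$, the function $Q$ is increasing and concave, so both assumptions hold. On the diagonal, $\theta_{AB}=0$ and $\theta_{LA}=\varphi(u)$. ∎

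Next we show that convergence can fail as soon as the bound in [1] is relaxed.

**Theorem 3 (Optimal Constant).** *For every $\rho_0>1$, there are a market with $f,g\in C^1[0,1]$ and prices $\pi_L>\pi_A>0$ such that $\rho\le\rho_0$, the market equilibrium is unique, and the trajectory from Lebesgue-almost every initial state does not converge.*

The proof is in Appendices D and E. In the example, congestion is linear and the information value saturates. Once it saturates, nothing offsets congestion, and users overshoot the equilibrium.

## VI. Stages I and II – Chaos at Equilibrium Prices

The prices in Section V were chosen to cause trouble. We now show that the sellers themselves can choose such prices.

For $0<w<a$, let $R_{a,w}$ be the function $\min\{y,a\}$ with its corner rounded. Precisely, $R_{a,w}(0)=0$, and its derivative equals $1$ on $[0,a-w]$, falls linearly to $0$ on $[a-w,a+w]$, and is $0$ afterwards. This function is concave and $C^1$, equals $a$ for $y\ge a+w$, and lies between $\min\{y,a\}-w$ and $\min\{y,a\}$.

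Consider the market
$$f(u)=1-u,\quad g(y)=192\varepsilon+4R_{2\varepsilon,\varepsilon^2}(y),\quad L=1+199\varepsilon,\quad c_L=0,\quad c_A=50\varepsilon . \tag{4}$$
It satisfies both assumptions, because $D\ge\varepsilon$.

A map is *Li–Yorke chaotic* if there is an uncountable set of states such that, for any two of them, the distance between their trajectories has lower limit zero and positive upper limit.

**Theorem 4 (Chaos at Equilibrium Prices).** *For all sufficiently small $\varepsilon>0$ and every $\delta\in[0,1)$, the market (4) has the following properties. The implied constants are absolute.*

*(a) The MSCG has exactly one equilibrium, and the licensee's share in it is $1/3+O(\varepsilon)$.*

*(b) At the corresponding prices, the market equilibrium is unique. Yet from almost every initial state, the licensee's share eventually alternates between*
$$\frac{13-4\delta}{24}+O(\varepsilon)\qquad\text{and}\qquad\frac{1+12\delta}{33+12\delta}+O(\varepsilon).$$

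*(c) At these prices, $T$ has periodic orbits of every even least period and is Li–Yorke chaotic.*

*(d) If $L$ is raised by $2\varepsilon$, then every trajectory converges at every price pair.*

The proof is in Appendix F.

Bargaining does not avoid this outcome. The equilibrium payoffs of the database and the licensee are $4\delta/27+O(\varepsilon)$ and $4(1-\delta)/27+O(\varepsilon)$. Their disagreement payoffs in [1] come from the information market alone and are $O(\varepsilon)$. So the bargained $\delta$ tends to $1/2$ as $\varepsilon\to0$. The licensee then plans for a share near $1/3$, and receives shares near $11/24$ and $7/39$ in alternate slots.

In this example the information value is of order $\varepsilon$. The oscillation has amplitude of order one, and the chaotic fluctuation around it has amplitude of order $\varepsilon$.

## VII. Conclusion

With uniform types and simultaneous updates, the integrated market converges at all prices exactly when $(L-f(u)-g(u))/u$ is strictly decreasing. The constant in the earlier sufficient condition is optimal. Arbitrarily close to the convergent markets, unique equilibria in Stages II and III can coexist with chaotic subscriptions.

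Two extensions remain open. One is to allow other type distributions. The other is to let only a fraction of users update in each slot, in which case the map need no longer reverse orientation.

## Appendix

### A. Proof for Theorem 1

Let $X=\{(u,y)\in\Omega:u\le\bar u\}$. Since $T(\Omega)\subset X$, we may restrict $T$ to $X$. If $\pi_A\ge\pi_L$, then $T(z)=(\min\{1,\theta_{LB}\},0)$, which does not depend on $\pi_A$. So we may assume $\Delta\ge0$.

#### 1) Approximation by embeddings

**Lemma 1.** *For $(u,y)\in X$, the point $T(u,y)$ is the only solution $(u',y')$ of*
$$u'=\min\Big\{\bar u,\frac{\pi_L+g(y)y'}{Q(u)}\Big\},\qquad y'=\Big(u'-\frac{\pi_A}{g(y)}\Big)^+ . \tag{5}$$

*Proof.* Eliminating $y'$ gives $u'=\min\{\bar u,\psi(u')\}$, where
$$\psi(s)=\max\{\theta_{LB},(\Delta+g(y)s)/Q(u)\}.$$
Since $0<g(y)<Q(u)$, the map $\psi$ is a non-decreasing contraction. Its fixed point is $\max\{\theta_{LA},\theta_{LB}\}$. The only solution is therefore $u'=\min\{\bar u,\max\{\theta_{LA},\theta_{LB}\}\}$. This agrees with (1) by the choice of $\bar u$. ∎

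For $\sigma>0$, put $Q_\sigma(u)=Q(u)+\sigma u$, $g_\sigma(y)=g(y)+\sigma y$, and $E_\sigma(u,y)=Q_\sigma(u)-g_\sigma(y)$. On the interior of $X$, define
$$H(u,y)=(\Delta+\sigma)\log u+(\pi_A+\sigma)\log(u-y)+\sigma\log y+\sigma\log(\bar u-u).$$

The Hessian of $H$ is negative definite, and $H\to-\infty$ at $\partial X$. Hence $H$ minus any linear function has a unique maximizer, and $\nabla H:\operatorname{int}X\to\mathbb R^2$ is a diffeomorphism. It preserves orientation, because a negative definite $2\times2$ matrix has positive determinant. Define
$$T_\sigma(u,y)=(\nabla H)^{-1}\big(Q_\sigma(u),-g_\sigma(y)\big).$$
Both $Q_\sigma$ and $g_\sigma$ are continuous and strictly increasing. So $T_\sigma$ is an orientation-reversing embedding of $X$ into $\operatorname{int}X$.

Writing $T_\sigma(u,y)=(u',y')$ and $b'=u'-y'$, the definition reads
$$\frac{\Delta+\sigma}{u'}+\frac{\pi_A+\sigma}{b'}-\frac{\sigma}{\bar u-u'}=Q_\sigma(u),\qquad \frac{\pi_A+\sigma}{b'}=g_\sigma(y)+\frac{\sigma}{y'} . \tag{6}$$

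**Lemma 2.** *$T_\sigma\to T$ uniformly on $X$ as $\sigma\to0$.*

*Proof.* Equations (6) imply
$$u'Q_\sigma(u)+\frac{\sigma u'}{\bar u-u'}=\pi_L+3\sigma+g_\sigma(y)y',\qquad b'g_\sigma(y)+\frac{\sigma b'}{y'}=\pi_A+\sigma .$$
Take any sequence along which $\sigma\to0$ and both $(u,y)$ and $(u',y')$ converge. In the limit, $u'Q(u)\le\pi_L+g(y)y'$, with equality if $u'<\bar u$. Also $b'g(y)\le\pi_A$, with equality if $y'>0$. These conditions give (5), so the limit of $(u',y')$ is $T(u,y)$. Compactness of $X$ and continuity of $T$ give uniform convergence. ∎

#### 2) Exclusion of 2-cycles

**Lemma 3.** *Let $z_1,z_2\in X$ satisfy $0<u_1<u_2$ and $y_1/u_1\le y_2/u_2$. Then $E(z_1)/u_1>E(z_2)/u_2$, and the same holds for $E_\sigma$.*

*Proof.* For $r\in[0,1]$ and $\sigma\ge0$,
$$\frac{E_\sigma(u,ru)}{u}=\frac{D(u)}u+\int_r^1\big(g'(su)+\sigma\big)\,ds .$$
The first term is strictly decreasing in $u$. The integral is non-increasing in both $u$ and $r$. ∎

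**Lemma 4.** *Neither $T_\sigma$ nor $T$ has a 2-cycle.*

*Proof.* By concavity and positivity at zero, $g(y)/y$ and $Q(u)/u$ are strictly decreasing.

Suppose that $T_\sigma$ exchanges $z_1\ne z_2$. Both are interior points. Put
$$k=\frac{\Delta+\sigma}{u_1u_2},\qquad m=\frac{\pi_A+\sigma}{b_1b_2},\qquad n=\frac{\sigma}{y_1y_2}.$$
For $\{i,j\}=\{1,2\}$, equations (6) for $T_\sigma(z_i)=z_j$ become
$$mb_i=g_\sigma(y_i)+ny_i,\qquad k=\frac{E_\sigma(z_i)}{u_i}-n\frac{y_i}{u_i}+\frac{\sigma}{u_i(\bar u-u_j)} . \tag{7}$$

By the first equation, $u_i=y_i+b_i$ is a strictly increasing function of $y_i$, and $u_i/y_i$ is a decreasing one. We may thus label the points so that $u_1<u_2$ and $y_1/u_1\le y_2/u_2$.

Now compare the two expressions for $k$. The first term is strictly larger for $i=1$, by Lemma 3. The second term is at least as large for $i=1$. So is the third, since $u_1(\bar u-u_2)<u_2(\bar u-u_1)$. This is a contradiction.

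Next suppose that $T$ exchanges $z_1\ne z_2$. Then $\pi_L>0$, since otherwise $T$ is constant. Hence $u_1,u_2>0$.

If $y_1=y_2=y$, take $u_1<u_2$. Then (5) gives $u_1Q(u_2)=\pi_L+yg(y)\ge u_2Q(u_1)$, which is impossible.

Otherwise take $y_1<y_2$. By (5),
$$b_1g(y_2)\le\pi_A=b_2g(y_1),$$
with equality if $y_1>0$. Hence $b_1\le b_2$ and $u_1<u_2$. If $y_1>0$, then
$$y_1b_2=\frac{\pi_Ay_1}{g(y_1)}\le\frac{\pi_Ay_2}{g(y_2)}=y_2b_1 .$$
So $y_1/u_1\le y_2/u_2$, and this also holds when $y_1=0$.

Since $y_2>0$, (1) gives $u_2\le\Delta/E(z_1)$. Since $u_1<1$, it gives $u_1\ge\Delta/E(z_2)$. Therefore $E(z_1)/u_1\le\Delta/(u_1u_2)\le E(z_2)/u_2$, contradicting Lemma 3. ∎

#### 3) Cluster points are equilibria

We use the following published result.

**Bonino's Theorem [9].** *An orientation-reversing homeomorphism of the 2-sphere that has a point of least period at least three also has a point of least period two.*

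**Lemma 5.** *Every cluster point of a trajectory of $T$ is a fixed point.*

*Proof.* We first extend $T_\sigma$ to the sphere. Use a homeomorphism of the plane to identify $X$ with the closed unit disk. By the Schoenflies theorem, the closed region between the Jordan curves $T_\sigma(\partial X)$ and $\partial X$ is an annulus. Hence $T_\sigma$ extends to a homeomorphism $h$ from the closed disk of radius two onto $X$. Set $h(z)=\frac{|z|}2\,h(2z/|z|)$ for $|z|\ge2$, and $h(\infty)=\infty$.

This is an orientation-reversing homeomorphism of the sphere. Every finite point eventually enters $X$ and stays there. By Lemma 4, $h$ has no 2-cycle.

Now let $z$ be a cluster point of the trajectory from $z_0\in X$, and suppose $T(z)\ne z$. By Lemma 4, also $T^2(z)\ne z$. Choose an open ball $V$ around $z$ such that $T(V\cap X)$ and $T^2(V\cap X)$ have positive distance from $V$. Let $U=V\cap\operatorname{int}X$, which is open and convex. Choose $1\le s<t$ with $z_s,z_t\in V$.

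By Lemma 2, each fixed iterate of $T_\sigma$ converges uniformly to the same iterate of $T$. So for small $\sigma$,
$$h(U)\cap U=h^2(U)\cap U=\emptyset,\qquad h^s(z_0),\,h^t(z_0)\in U .$$
The point $a=h^s(z_0)$ thus returns to $U$, and its first return time $\ell$ is at least three.

Choose a homeomorphism $\phi$ of the sphere that is the identity outside $U$ and sends $h^\ell(a)$ to $a$. Then $\tilde h=\phi\circ h$ reverses orientation, and $a$ has least period $\ell$ under $\tilde h$. By Bonino's theorem, $\tilde h$ has a 2-cycle.

If this cycle avoids $U$, it is a 2-cycle of $h$, which is impossible. If it contains a point $c\in U$, then $\tilde h^2(c)=h^2(c)\notin U$, which is also impossible. ∎

#### 4) Convergence to a single equilibrium

By Lemma 5 and compactness, $|z_{t+1}-z_t|\to0$. A fixed point is determined by its $y$-coordinate, because the right side of the first equation in (5) is non-increasing in $u$. It therefore suffices to show that $y_t$ converges.

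Suppose it does not. Its cluster values then contain an open interval $I\subset(0,1)$. Put $B(y)=\pi_A/g(y)$ and $v(y)=y+B(y)$. For each $y\in I$, the point $(v(y),y)$ is fixed.

Let $F(u,y)=\min\{\bar u,\Delta/E(u,y)\}$, which equals $u'$ whenever $y'>0$. If $t\ge1$, $y_t\in I$, and $y_{t+1}>0$, then $u_t=y_t+B(y_{t-1})$, and so
$$y_{t+1}-y_t=F\big(y_t+B(y_{t-1}),y_t\big)-F\big(y_t+B(y_t),y_t\big). \tag{8}$$

At most one $y\in I$ has $\Delta/E(v(y),y)=\bar u$. Indeed, this equality forces $v(y)=\bar u$, which determines $g(y)$ and then $y=\bar u-B(y)$. Choose any other $y^\circ\in I$.

We claim that there are $\lambda<1$ and a neighborhood $N$ of $y^\circ$ such that, for large $t$,
$$y_{t-1},y_t\in N\quad\Longrightarrow\quad|y_{t+1}-y_t|\le\lambda|y_t-y_{t-1}| . \tag{9}$$
We take the closure of $N$ inside $I$, so that (8) applies for large $t$.

If $\Delta/E(v(y^\circ),y^\circ)>\bar u$, then $F$ is locally constant and (9) is immediate. Otherwise $v(y)E(v(y),y)=\Delta$ near $y^\circ$. At $(u,y)=(v(y^\circ),y^\circ)$, define
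$$\alpha=\frac{uQ'(u)}{E}=-\partial_uF,\qquad\beta=\frac{ug'(y)}{E},\qquad\gamma=\frac{(u-y)g'(y)}{g(y)}=-B'(y).$$
By (8) and the mean value theorem, (9) follows once $\alpha\gamma<1$.

Differentiating $vE=\Delta$ gives $\beta=(1-\gamma)(1+\alpha)$. Hence
$$2(1-\alpha\gamma)E=\big[(1+\gamma)(1-\alpha)+\beta\big]E=(1+\gamma)\big(Q(u)-uQ'(u)\big)-\big(g(y)-yg'(y)\big). \tag{10}$$
Since $D(u)/u$ is decreasing and $g$ is concave,
$$Q(u)-uQ'(u)\ \ge\ g(u)-ug'(u)\ \ge\ g(y)-yg'(y).$$
Also $Q(u)-uQ'(u)\ge Q(0)>0$. So (10) is positive when $\gamma>0$. When $\gamma=0$, we have $\alpha\gamma=0$. This proves (9).

The sequence $y_t$ comes arbitrarily close to $y^\circ$ at times when its increments are arbitrarily small. From such a time on, (9) shows by induction that it stays in $N$ with geometrically decreasing increments. It therefore converges, a contradiction. This proves Theorem 1. ∎

### B. Proof for Theorem 2

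Theorem 1 gives (c)⇒(a), and (a)⇒(b) is clear.

The function $D(u)/u$ is continuous and tends to $+\infty$ as $u\to0$. If (c) fails, it is therefore not injective. Take $u_1\ne u_2$ with $D(u_1)/u_1=D(u_2)/u_2$. At the prices $\pi_A=0$ and $\pi_L=u_2D(u_1)=u_1D(u_2)$, the map $T$ exchanges $(u_1,u_1)$ and $(u_2,u_2)$. This proves (b)⇒(c).

If $D(u)/u$ is not non-increasing, there are $s_0<s_1<s_2$ in $(0,1]$ such that its value at $s_1$ is below its values at $s_0$ and $s_2$. For large $m$ and $u\in[s_0,s_2]$, let $y_m(u)\in(0,u)$ solve $y+g(y)/m=u$.

The continuous function $E(u,y_m(u))/u$ tends to $D(u)/u$ as $m\to\infty$. So for large $m$, it takes a common value $k$ at two points $u_1\ne u_2$ of $(s_0,s_2)$. Put $y_i=y_m(u_i)$ and $b_i=g(y_i)/m$. Choose $\Delta=ku_1u_2$ and $\pi_A=mb_1b_2$.

For $\{i,j\}=\{1,2\}$, the state $(u_i,y_i)$ has $\theta_{LA}=u_j$ and $\theta_{AB}=b_j<u_j$. So $T$ exchanges the two states, and all shares are positive. ∎

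### C. Proof for Corollary 1

Suppose $g(\bar u)<Q(0)$. On $(0,\bar u]$,
$$\frac{D(u)}u=\frac{Q(u)-g(\bar u)}{u}+\frac{g(\bar u)-g(u)}{u}.$$
The first numerator is concave and positive at zero. The second is non-negative and non-increasing. So $D(u)/u$ is strictly decreasing there. Taking $\bar u=1$ proves (a). For constant $f$ or $g$, the inequality in (a) follows from Assumption 2.

In case (b),
$$D(u)-uD'(u)=(1-e_2)D(u)+e_2D(0)+(e_2-e_1)d_1u^{e_1}>0,$$
so $D(u)/u$ is strictly decreasing.

In case (c), if $\kappa=0$ then both prices vanish and $T$ is constant. Otherwise $\bar u=\min\{1,\kappa\}$ is allowed in Theorem 1. Letting $(u,y)\to(0,0)$ in (2) gives $\kappa g'(0^+)<D(0)$. Hence $g(\bar u)\le g(0)+\kappa g'(0^+)<Q(0)$, and the first paragraph applies. ∎

### D. A Repelling Equilibrium

Both constructions have the following form:
$$Q(u)=u+\bar g-\varepsilon,\qquad g=\bar g\ \text{ on }[\bar y,1],\qquad \pi_A=b^*\bar g,\qquad \Delta=u^*(u^*-\varepsilon), \tag{11}$$
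where $\varepsilon>0$, $b^*>0$, and $\bar y+b^*<u^*<1$. Call a state *saturated* if $y\ge\bar y$.

At a saturated state, $\theta_{AB}=b^*$ and
$$u'=\chi(u):=\min\Big\{1,\max\Big\{\frac{\Delta}{u-\varepsilon},\frac{\pi_L}{Q(u)}\Big\}\Big\}.$$
The function $\chi$ is non-increasing, and strictly decreasing where it is below one. Also $\chi(u^*)=u^*$, because there $\theta_{LA}=u^*>\theta_{AB}$.

**Lemma 6.** *Assume (11), and suppose that every state in $T(\Omega)$ with $u'\in\{u,u^*\}$ is saturated. Then $z^*=(u^*,u^*-b^*)$ is the only market equilibrium. A trajectory can converge only if $u_1=u^*$, and the initial states with $u_1=u^*$ form a null set.*

*Proof.* Every fixed point is saturated, so the properties of $\chi$ give uniqueness. Likewise, if $t\ge1$ and $u_{t+1}=u^*$, then $z_t$ is saturated and $u_t=u^*$.

A convergent trajectory tends to $z^*$. For large $t$ it satisfies $u_{t+1}=\Delta/(u_t-\varepsilon)$, and so
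$$|u_{t+1}-u^*|=\frac{u^*}{u_t-\varepsilon}\,|u_t-u^*|\ \ge\ |u_t-u^*| .$$
Thus $u_t=u^*$ for large $t$, and backward induction gives $u_1=u^*$.

For fixed $y$, the map $u\mapsto u'$ takes the value $u^*$ at most once. So the closed set $\{z_0:u_1=u^*\}$ is null by Fubini's theorem. ∎

### E. Proof for Theorem 3

For small $\varepsilon>0$, take
$$g=\tfrac1\varepsilon+R_{1/2,\varepsilon},\qquad \bar g=\tfrac1\varepsilon+\tfrac12,\qquad f(u)=1-u,\qquad L=1+\bar g-\varepsilon .$$
Use the prices in (11) with $\bar y=\frac12+\varepsilon$, $b^*=\varepsilon$, and $u^*=\frac12+3\varepsilon$. Then
$$E(u,y)=\tfrac12-\varepsilon+b+\big(y-R_{1/2,\varepsilon}(y)\big)\ge\tfrac12-\varepsilon,\qquad\theta_{AB}<2\varepsilon .$$
So the assumptions hold, $\kappa=\frac12+O(\varepsilon)$, and
$$\rho\le\kappa\Big(\varepsilon+\frac1{1/2-\varepsilon}\Big)=1+O(\varepsilon).$$

A state in $T(\Omega)$ has $b<2\varepsilon$. If it is not saturated, then $u<u^*$ and $y-R_{1/2,\varepsilon}(y)\le\varepsilon$. This gives $E<u^*-\varepsilon$, and hence $u'>u^*>u$. Lemma 6 now proves the theorem. ∎

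### F. Proof for Theorem 4

Here $\bar g=200\varepsilon$, $\bar y=2\varepsilon+\varepsilon^2$, and $Q(u)=u+\bar g-\varepsilon$. Part (d) follows from Corollary 1(a).

#### 1) The market share equilibrium

The licensee maximizes
$$P(x,y)=x\big[(1-x)(1-x+199\varepsilon)-yg(y)\big]=x(1-x)^2+O(\varepsilon).$$
Up to a term independent of $y$, the database maximizes
$$y\big[g(y)\big(1-y-(1+\delta)x\big)-\bar g/4\big]. \tag{12}$$

Since (12) vanishes at $y=0$, an equilibrium has $y\le(3/4-x)^+$. The choice $x=1/4$ is therefore open to the licensee, and it gives $P=9/64+O(\varepsilon)$. This forces $x>1/8$, and then $y<5/8$.

The licensee can thus reach the unique maximizer of the cubic $P(\cdot,y)$ on $[0,1]$. This is the root $x=1/3+O(\varepsilon)$ of
$$(1-x)(1-3x)+199\varepsilon(1-2x)=yg(y). \tag{13}$$

Wherever (12) is positive, it is at most $\bar g\,y\,(3/4-(1+\delta)x-y)$. The two expressions agree for $y\ge\bar y$. For $x=1/3+O(\varepsilon)$, the database's unique best response is therefore
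$$y=\frac38-\frac{(1+\delta)x}2=\frac{5-4\delta}{24}+O(\varepsilon)>\bar y .$$
After this substitution, (13) has exactly one root near $1/3$, since its limit as $\varepsilon\to0$ has a simple root there. That root gives a pair of mutual best responses. This proves (a).

By (3), the prices have the form (11), with
$$u^*=\frac23+O(\varepsilon),\qquad b^*=\frac{11+4\delta}{24}+O(\varepsilon),\qquad\Delta=\frac49+O(\varepsilon).$$

#### 2) The market equilibrium

Uniformly on $\Omega$,
$$\theta_{AB}\le\tfrac{25}{24}b^*<0.66,\qquad u'=\min\Big\{1,\frac4{9u}\Big\}+O(\varepsilon), \tag{14}$$
where $u'=1$ for $u\le1/4$. So $u'\in\{u,u^*\}$ implies $u=2/3+O(\varepsilon)$. Every state in $T(\Omega)$ has $y\ge u-0.66$, so such a state is saturated. By Lemma 6, the market equilibrium is unique, and $u_1\ne u^*$ for almost every initial state.

#### 3) Reduction to an interval map

Let $\Gamma$ be the curve of states $\zeta(u)=(u,(u-b^*)^+)$ with $\Delta<u<u^*$. A state of $T(\Omega)$ with $u>u^*$ is saturated and has $\chi(u)\in(\Delta,u^*)$. Hence $T$ maps it into $\Gamma$.

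A state of $T(\Omega)$ with $u<u^*$ has $u'>u^*$. If it is saturated, this follows from the properties of $\chi$. Otherwise $u<0.66+\bar y$, and it follows from (14).

So every trajectory with $u_1\ne u^*$ reaches $\Gamma$.

On $\Gamma$, with $y=(u-b^*)^+$,
$$E=u-\varepsilon+4(2\varepsilon-y)^++O(\varepsilon^2).$$
Moreover, $E=u+7\varepsilon$ exactly when $u\le b^*$, and $E=u-\varepsilon$ at saturated states. Since $4/9<11/24$ and $5/8<2/3$, it follows that $\Delta<E<u^*-\varepsilon$ on all of $\Gamma$.

The next load is therefore $\Delta/E\in(u^*,1)$, and the state after that lies in $\Gamma$ again. Thus $T^2(\zeta(u))=\zeta(\Phi(u))$ for the continuous map
$$\Phi(u)=\chi(\Delta/E)\ \ge\ \frac{E}{1-\varepsilon E/\Delta}. \tag{15}$$
The right side is $\theta_{LA}$ at the second step. So equality holds whenever it is at least $b^*$.

Let $J=[b^*,b^*+10\varepsilon]$ and $\tau=1-(b^*)^2/\Delta$. For small $\varepsilon$ we have $\tau\in[0.1,0.6]$. There are three cases.

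- If $u<b^*$, then $\Phi(u)>u+7\varepsilon$.
- If $u\ge b^*+10\varepsilon$, then $E=u-\varepsilon$ and $uE<\Delta$. Hence $u-\varepsilon<\Phi(u)<u$.
- If $u=b^*+y\in J$, the right side of (15) equals
$$b^*+y+4(2\varepsilon-y)^+-\tau\varepsilon+O(\varepsilon^2). \tag{16}$$
Since $y+4(2\varepsilon-y)^+\in[2\varepsilon,10\varepsilon]$, this value lies in $J$ and equals $\Phi(u)$.

An orbit of $\Phi$ cannot stay below $J$. Above $J$ it decreases in steps shorter than $\varepsilon$, and there is no fixed point in $[b^*+10\varepsilon,u^*)$ to which it could converge. So every orbit enters $J$ and stays there.

The load then alternates between $b^*+O(\varepsilon)$ and $\Delta/b^*+O(\varepsilon)$. Subtracting these from one gives the shares in (b).

#### 4) Chaos

On $J$, use the coordinate $\xi$ defined by $u=b^*+\varepsilon(2+\tau\xi)$. By (16), $\Phi$ becomes $S(\xi)+O(\varepsilon)$, where
$$S(\xi)=\max\{\xi-1,\,-3\xi-1\}.$$
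On $[-0.8,-0.7]$ we have $S(\xi)\ge1.1$ and $S^3(\xi)-\xi=-4\xi-3$. The latter equals $0.2$ and $-0.2$ at the two endpoints. Since $S$ is Lipschitz, this sign change persists for $\Phi^3$ when $\varepsilon$ is small. So $\Phi:J\to J$ has a point of least period three.

The theorem of Li and Yorke [12] states that a continuous self-map of an interval with such a point has points of every least period and is Li–Yorke chaotic. The embedding $\zeta$ transfers the chaos to $T^2$, and hence to $T$.

Even iterates of a point of $\Gamma$ have load below $u^*$, and odd iterates have load above $u^*$. So a point of least period $n$ under $\Phi$ has least period $2n$ under $T$. This proves (c). ∎
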